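# How Unequal May Learning Rates Be? A Square-Root Threshold for Responsive Learning Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Shenker designed responsive learning automata to eliminate dominated strategies without knowledge of the game. We ask how unequal the learning rates in a synchronous group may be before it stops doing so, and we find a threshold.

If the largest rate is small compared with the square root of the smallest, then in every game the automata have little regret and almost always play in the serially undominated set. If it exceeds this square root by a polylogarithmic factor, there are four-player games in which an automaton with two constant-payoff strategies plays the worse one almost all the time. The threshold disappears when all payoffs are positive. Small rates then suffice, however unequal they are.

## 1 Introduction

A responsive learning automaton is a linear reward-inaction automaton [13] with learning rate $\alpha$ whose probabilities are kept above $\alpha/2$. Friedman and Shenker [5] introduced it as a model of decentralized control. Their Theorem 5 states that a synchronous group of these automata converges to the serially undominated set as the rates tend to zero, provided that

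$$\alpha_{\max}^d<\alpha_{\min} \tag{1}$$

for some fixed exponent $d$. In a footnote they suggest that even this restriction is unnecessary. (All theorem numbers quoted from their work refer to the 1993 draft.)

Nobody coordinates the rates in a decentralized system, so it is natural to ask whether the value of $d$ matters. It does. We show that dominated strategies are eliminated in every game when $d<2$, and that this fails for every $d>2$. Theorem 5 of [5] is therefore false as stated. We also show that no restriction is needed in games with positive payoffs. Our positive results concern frequencies of play, a weaker notion of convergence than the one in [5].

The threshold comes from a question about information: can the rest of the group detect that an automaton has just tried a strategy it seldom plays? Below the threshold, no game lets them detect this in time. Above it, three automata can act as an amplifier, which detects these experiments and cancels their effect.

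Several general theorems derive iterated elimination from the assumption that each learner, taken alone, avoids dominated strategies. This approach goes back to Milgrom and Roberts [12], and Nisan and Zerah [14] give a recent version covering mean-based and internal-regret-minimizing learners. Our example shows that responsive automata lack this individual guarantee, so our positive result has to use the fact that the opponents are automata too. Elimination is also known for other payoff-based rules [1, 17], and for the replicator dynamics [15], which describe reward-inaction learning over bounded intervals of rescaled time [2]. That approximation does not determine long-run behavior, and it does not see the threshold.

Dominated strategies are known to survive under other deterministic dynamics [6, 11], and under replicator dynamics with large external shocks [3, 7]. In the latter case the cause is the second-order term in the drift of a logarithm, which appears in the model of Fudenberg and Harris [4]. The same term drives our example, although the payoffs are deterministic and all rates tend to zero. The behavior of two-strategy reward-inaction schemes near the boundary is studied in [9, 10]. We know of no earlier threshold of the present kind.

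## 2 Games and Domination

There are $n$ players. Player $a$ has a strategy set $\Sigma_a$ of size at most $m$ and a payoff function $\Gamma_a:\Sigma\to[0,1]$, where $\Sigma=\prod_a\Sigma_a$. Write

$$\rho=\min_{a,s}\Gamma_a(s).$$

Let $U^\infty$ be the serially undominated set, obtained by repeatedly deleting strategies strictly dominated by pure strategies. Following [5], a strategy is *set-dominated* if its best payoff is below the worst payoff of another strategy. Repeatedly deleting only these gives a larger set $SU^\infty$.

We also use domination by mixed strategies. Let $MU^0=\Sigma$. Obtain $MU_a^{k+1}$ from $MU_a^k$ by deleting each $j$ for which some mixed strategy $\mu$ satisfies

$$\Gamma_a(\mu,s_{-a})>\Gamma_a(j,s_{-a})\qquad\text{for all }s_{-a}\in MU^k_{-a}.$$

The limit is the set of correlated rationalizable profiles, and

$$MU^\infty\subseteq U^\infty\subseteq SU^\infty .$$

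Our positive result gives convergence to the smallest of these sets. Our example fails to converge even to the largest.

## 3 Responsive Learning Automata

The state of an automaton with rate $\alpha$ is a probability vector $p$ with all entries at least $\alpha/2$. We call $\alpha/2$ the *floor*. After playing $k$ and receiving $R\in[0,1]$, the automaton moves to

$$p^{\rm new}(l)=\max\{(1-\alpha R)p(l),\ \alpha/2\}\quad(l\ne k),\qquad p^{\rm new}(k)=1-\sum_{l\neq k}p^{\rm new}(l).$$

This is exactly the rule $RLA_\alpha$ of [5]. It can be written as

$$\begin{aligned}p^{\rm new}(l)&=(1-\alpha R)p(l)+c_l, & 0&\le c_l\le \alpha^2R/2\quad(l\ne k),\\ p^{\rm new}(k)&=(1-\alpha R)p(k)+\theta\alpha R, & 1-m\alpha/2&\le\theta\le1.\end{aligned}\tag{2}$$

In a synchronous group, player $a$ has rate $\alpha_a$, which we always take to be at most $1/(4m)$. In round $t$ the players draw their strategies $s_a^t\sim p_a^t$ independently, and each updates with the reward $\Gamma_a(s^t)$.

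The state $p^t$ is a Feller Markov chain on a compact set. For a probability measure $\pi$ on states, write $\langle f\rangle=\int f\,d\pi$. We use the following standard fact.

**Fact.** *Let $f$ be a function on $\Sigma$, and let $\bar f(p)$ be its mean when the state is $p$. If $\langle\bar f\rangle\le c$ for every invariant $\pi$, then from every initial state $\limsup_T T^{-1}\sum_{t<T}f(s^t)\le c$ almost surely.*

Indeed, the strong law for bounded martingale differences lets us replace $f(s^t)$ by $\bar f(p^t)$. Applied to a countable dense set of continuous functions, it also shows that every limit point of the empirical measures of the chain is invariant.

## 4 Groups with Unequal Rates

### 4.1 Below the Threshold

The relevant parameter is

$$\Lambda=\frac{\alpha_{\max}^2}{\alpha_{\min}+\rho\,\alpha_{\max}}.$$

Since $\alpha_{\max}\le2\Lambda$, all rates are small when $\Lambda$ is small.

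**Theorem 1** *For every game and every $\varepsilon>0$ there are $\Lambda_0,C_0>0$ with the following property. If $\Lambda\le\Lambda_0$ and $T\ge C_0\log(1/\alpha_{\min})/\alpha_{\min}$, then from every initial state*

$$\frac1T\sum_{t<T}P[s^t\notin MU^\infty]\le\varepsilon, \tag{3}$$

*and for every player $a$ and strategy $i$,*

$$\frac1T\sum_{t<T}E[\Gamma_a(i,s^t_{-a})-\Gamma_a(s^t)]\le\varepsilon. \tag{4}$$

*Almost surely, the corresponding realized averages have upper limits at most $\varepsilon$ as $T\to\infty$.*

Thus the distribution of play is an approximate coarse correlated equilibrium, concentrated on rationalizable strategies. The regret bound (4) alone would not give (3), since coarse correlated equilibria can use dominated strategies [16].

Here is the informal reason for the form of $\Lambda$. Player $a$ tries a strategy near the floor about once in $1/\alpha_a$ rounds. Each trial shifts the probabilities of another player $b$ by about $\alpha_b$. A shift of that size takes about $1/\alpha_b^2$ rounds to become visible in $b$'s play. If $\alpha_b^2\ll\alpha_a$, it becomes visible too late to matter. If $\rho>0$, it also fades within about $1/(\rho\alpha_b)$ rounds, before it can be seen.

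### 4.2 Above the Threshold

Fix a large number $K$ and a small number $r$, and consider the following game. Payoffs not listed are zero.

| Player | Strategy | Payoff |
|---|---|---|
| Learner | $G$ (good) | $r$ |
| | $B$ (bad) | $r-r^3$ |
| | $D$ (decoy) | $2r$ if the switch plays *on* |
| Clock | *tick* | $0$ |
| | *wait* | $1$ |
| Counter | *up* | $1/(2K)$ if $G$ and *off* are played |
| | *down* | $1$ if $D$, *on* and *tick* are played |
| Switch | *on* | $1$ if the counter plays *up* |
| | *off* | $1$ if the counter plays *down* |

The strategy $B$ is set-dominated by $G$. For small $\beta$, put

$$\lambda=\log(1/\beta),\qquad \nu=\beta/\lambda,\qquad \alpha=\beta^2/\lambda^5. \tag{5}$$

The counter has rate $\beta$, the switch has rate $\nu$, and the learner and the clock have rate $\alpha$.

**Theorem 2** *For every $\varepsilon>0$ there are $K$ and $r$ such that, for all sufficiently small $\beta$ and every initial state, almost surely*

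$$\liminf_{T\to\infty}\frac1T\,\#\{t<T:\text{the learner plays }B\}\ge1-\varepsilon .$$

The game does not depend on $\beta$, so the gap between $G$ and $B$ stays fixed while all the rates tend to zero.

Informally, the counter stays within $O(\beta)$ of an even mixture. Plays of $G$ push it up, and plays of $D$ that coincide with a tick push it down. The switch amplifies the sign of the counter's bias. Hence whenever $G$ has been tried more often than usual, the decoy is paid and takes back the probability that $G$ has gained. This holds the probability of $G$ at order $\alpha$, where one experiment changes it by a factor that does not tend to one. The resulting noise lowers the logarithmic growth rate of $G$ by an amount of order at least $r^2/K$, which outweighs its advantage $r^3$ over $B$.

The example also locates the gap in [5]. The proofs of Theorems 3 and 4 there lower the payoffs of third strategies, and use a comparison lemma to conclude that this can only favor the dominated strategy. Here, lowering the payoff of $D$ to zero makes $G$ take over, by Theorem 1 with $n=1$. The comparison is not valid when payoffs depend on past play.

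Say that the group *eliminates dominated strategies* under a restriction on the rates if the upper long-run frequency of play outside $U^\infty$ tends to zero as $\alpha_{\max}\to0$ subject to that restriction.

**Corollary**

1. *Under (1) with $1<d<2$, the group eliminates dominated strategies in every game.*
2. *There is a game in which it fails to do so under (1), for every $d>2$.*
3. *In every game with positive payoffs, it does so with no restriction on the rates.*

For the first part, $\Lambda\le\alpha_{\max}^{2-d}$. For the second, the rates (5) satisfy (1) for any $d>2$ once $\beta$ is small. For the third, $\Lambda\le\alpha_{\max}/\rho$.

## 5 Conclusions

The critical exponent in (1) is 2. Above it, differences in learning rates can sustain a set-dominated strategy even though play is synchronous. There is a simple remedy that needs no coordination of rates: if every automaton updates with $(1+R)/2$ in place of $R$, the third part of the corollary applies to every game.

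Two questions remain open. We have not settled $d=2$ itself, which lies in the polylogarithmic gap between our theorems. Also, the notion of $\alpha$-convergence in [5] asks for explicit error bounds and exponentially long return times. Theorem 2 rules this out for $d>2$, but Theorem 1 does not establish it for $d<2$.

## A Appendix

We first prove three lemmas, and then the two theorems.

### A.1 Lemma 1

**Lemma 1** *Let two states $p,\hat p$ of an automaton with rate $\alpha$ be updated with the same strategy $k$ and the same reward $R$. Then*

$$\|p^{\rm new}-\hat p^{\rm new}\|_1\le(1-\alpha R)\|p-\hat p\|_1,$$

*and for every $l$,*

$$\left|\log\frac{p^{\rm new}(l)}{\hat p^{\rm new}(l)}\right|\le\max\left\{\left|\log\frac{p(l)}{\hat p(l)}\right|,\ m\alpha\right\}.$$

Proof: Put $y=(1-\alpha R)(p-\hat p)$ and $z=p^{\rm new}-\hat p^{\rm new}$. For $l\ne k$, the number $z_l$ lies between $0$ and $y_l$. Both vectors sum to zero, so

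$$|z_k|\le|y_k|+\sum_{l\ne k}(|y_l|-|z_l|).$$

This gives the first inequality.

For $l\neq k$, the update translates $\log p(l)$ and then takes a maximum with a constant. Neither operation increases distances. For $l=k$, (2) shows that the new ratio lies between the old ratio and $\theta/\hat\theta$, and $|\log(\theta/\hat\theta)|\le m\alpha$. □

### A.2 Lemma 2

Fix a player $a$ with at least two strategies, a strategy $i\in\Sigma_a$ and a constant $M\ge1$. Put

$$\alpha=\alpha_a,\qquad u_t=p_a^t(i)/\alpha,\qquad H=\lfloor M/\alpha\rfloor .$$

A *window* is a block of $H$ rounds, and an *experiment* is a round in which $a$ plays $i$. By (2), for every strategy $l$ and every $t\le H$,

$$p_a^t(l)\ge e^{-2M}p_a^0(l),\qquad E\,p_a^t(l)\le e^Mp_a^0(l). \tag{6}$$

We generate a round in two parts. First draw a profile $\tilde s^t$ from the current state, conditioned on $\tilde s_a^t\ne i$. Then draw an independent Bernoulli variable $\xi_t$ with mean $\alpha u_t$. The profile played is $\tilde s^t$ if $\xi_t=0$, and $(i,\tilde s^t_{-a})$ if $\xi_t=1$. Let $P$ be the law of $(\tilde s^t,\xi_t)_{t<H}$.

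Define a *shadow state* $\hat p^t$ by starting at $p^0$ and updating all the automata as though the profiles $\tilde s^t$ had been played. Define a second law $Q$ by one change: draw $\tilde s^t$ from $\hat p^t$ instead of $p^t$, still conditioned on $\tilde s_a^t\neq i$. The true state is updated as before, and $\xi_t$ still has conditional mean $\alpha u_t$.

Under $Q$, the sequence $\tilde s$ is unaffected by the experiments. So even after conditioning on the whole of $\tilde s$, the variable $\xi_t$ has mean $\alpha u_t$ given the earlier $\xi$'s.

Let $N=\sum_{t<H}\xi_t$. Since $u_{t+1}\le u_t+\xi_t$, under either law

$$\max_{t\le H}u_t\le u_0+N,\qquad EN\le Me^Mu_0. \tag{7}$$

**Lemma 2** *For fixed $M$ and $K$, the total variation distance between $P$ and $Q$ tends to zero as $\Lambda\to0$, uniformly over initial states with $u_0\le K$.*

Proof: Fix an integer $J$ and $\delta\in(0,1)$. Call an experiment *bad* if it is the $(J+1)$st, or if $p_b^t(\tilde s_b^t)<\delta$ for some player $b$, possibly $a$ itself. Up to the first bad experiment, $p_a^t(i)\le\alpha(K+J)\le1/2$ when $\Lambda$ is small. Hence

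$$P[\text{some experiment is bad}]\le Me^MK\,(1/J+2nm\delta). \tag{8}$$

Below, $C$ may depend on the game and on $M,K,J,\delta$.

Suppose there have been $e$ experiments before time $t$, none of them bad. We claim that

$$\left|\log\frac{p_b^t(l)}{\hat p_b^t(l)}\right|\le(m+4e/\delta)\,\alpha_b\le C\alpha_b\qquad\text{for }(b,l)\ne(a,i). \tag{9}$$

In a round without an experiment both systems see the same profile, so Lemma 1 preserves (9). In an experiment that is not bad, any coordinate in (9) that increases starts from at least $\delta/2$, by the induction hypothesis. So each of the two logarithms moves by at most $2\alpha_b/\delta$. This proves (9).

For $b\neq a$, put $D_t=\|p_b^t-\hat p_b^t\|_1$. One update moves a state by at most $2\alpha_b$ in this norm. With Lemma 1, this gives

$$D_{t+1}\le(1-\rho\alpha_b)D_t+6\alpha_b\xi_t .$$

The sum of $D_t$ over the window, up to the first bad experiment, is therefore at most $6J\alpha_b\min\{H,1/(\rho\alpha_b)\}$.

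Relative entropy satisfies

$$\mathrm{KL}(p\,\|\,\hat p)\le\sum_l(p(l)-\hat p(l))\log\frac{p(l)}{\hat p(l)}.$$

By (9), player $b\ne a$ thus contributes at most $C\alpha_bD_t$ to the relative entropy between the two ways of drawing round $t$. The two conditional distributions of $\tilde s_a^t$ have log-ratios $O(\alpha)$, so player $a$ contributes at most $C\alpha^2$. The variable $\xi_t$ contributes nothing.

Let $P^*$ follow the rule of $P$ through the first bad experiment and the rule of $Q$ afterwards. The chain rule gives

$$\mathrm{KL}(P^*\|Q)\le C\alpha+C\sum_{b\ne a}\alpha_b^2\min\left\{\frac1\alpha,\frac1{\rho\alpha_b}\right\}\le C\Lambda .$$

By Pinsker's inequality, the distance between $P$ and $Q$ is at most $C\sqrt\Lambda$ plus the bound (8). Let $\Lambda\to0$, and then $J\to\infty$ and $\delta\to0$. □

### A.3 Lemma 3

Put $g_i^t=\Gamma_a(i,s_{-a}^t)-\Gamma_a(s^t)$.

**Lemma 3** *For every $\varepsilon>0$ there is $M\ge1$ such that, when $\Lambda$ is small enough, for every $a$, every $i$ and every initial state,*

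$$E\log(u_H/u_0)\ge\alpha\,E\sum_{t<H}g_i^t-\varepsilon M .$$

Proof: We take $\varepsilon<1/2$ and prove the bound with $7\varepsilon$ in place of $\varepsilon$. Choose $M$ so that

$$\log(2/\varepsilon)\le\varepsilon M,\qquad e^{1-\varepsilon^2M/2}\le\varepsilon/4,$$

and put $K=e^{2M}/\varepsilon$.

*Case 1: $u_0>K$.* By (6), $u_t\ge1/\varepsilon$ throughout the window. By (2), $u_{t+1}/u_t\ge1+y$, where $y=-\alpha R+\theta R\xi_t/u_t$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$E[\log(u_{t+1}/u_t)\mid p^t]\ge\alpha E[g_i^t\mid p^t]-m\alpha^2-\alpha/u_t .$$

Summing over the window proves the bound.

*Case 2: $u_0\le K$.* Put $r_t=\Gamma_a(i,\tilde s^t_{-a})$, $\tilde r_t=\Gamma_a(\tilde s^t)$ and

$$\Xi=\alpha\sum_{t<H}(r_t-\tilde r_t)-\log(u_H/u_0).$$

By (6), $\Xi\le3M$ always. We first work under $Q$ and condition on $\tilde s$, so that all the $r_t$ and $\tilde r_t$ are constants. Define

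$$b_t=1+\alpha(r_t-\tilde r_t-2\varepsilon),\qquad z=u_0e^{-\varepsilon M}\prod_{t<H}b_t .$$

Let $A$ be the event that $\alpha u_t\le\varepsilon/2$ for all $t<H$.

Whenever $\alpha u_t\le\varepsilon/2$, (2) gives, for small $\alpha$,

$$u_{t+1}\ge(1-\alpha\tilde r_t)u_t+\xi_t(r_t-\varepsilon).$$

Using $1-e^{-y}\ge y-y^2$ for $|y|\le1$, we then have, for $0<v\le\varepsilon$,

$$E_Q[e^{-vu_{t+1}}\mid\tilde s,\xi_0,\dots,\xi_{t-1}]\le e^{-b_tvu_t}. \tag{10}$$

Suppose that $z\ge1/\varepsilon$. Define backwards

$$v_H=1/z,\qquad v_t=\min\{\varepsilon,b_tv_{t+1}\},\qquad d_t=\log(b_tv_{t+1}/v_t)\ge0 .$$

If $d_t>0$ then $v_t=\varepsilon$. Since $u_t\ge1/2$, it follows that $b_tv_{t+1}u_t\ge v_tu_t+\varepsilon d_t/2$. Iterating (10) gives

$$E_Q[e^{-u_H/z}\,\mathbf 1_A\mid\tilde s]\le\exp\Big(-v_0u_0-\frac\varepsilon2\sum_td_t\Big)\le e^{-\varepsilon^2M/2}.$$

The last step uses $v_0u_0\ge\frac\varepsilon2\log(v_0u_0)$ and the identity $\log(v_0u_0)+\sum_td_t=\varepsilon M$. By Markov's inequality, $Q[u_H\le z,\ A\mid\tilde s]\le\varepsilon/4$.

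If instead $z<1/\varepsilon$, then $u_H\ge1/2>\varepsilon z/2$. Also $Q[A]\to1$ by (7). Removing the conditioning, we obtain

$$Q[u_H<\varepsilon z/2]\le\varepsilon/4+o(1).$$

For small $\alpha$ we have $\sum_t\log b_t\ge\alpha\sum_t(r_t-\tilde r_t)-3\varepsilon M$. So $u_H\ge\varepsilon z/2$ implies $\Xi\le5\varepsilon M$. By Lemma 2, $P[\Xi>5\varepsilon M]\le\varepsilon/3$ for small $\Lambda$, and hence $E_P\Xi\le6\varepsilon M$.

Finally, $g_i^t=(1-\xi_t)(r_t-\tilde r_t)$. Replacing $r_t-\tilde r_t$ by $g_i^t$ costs at most $\alpha EN$, which tends to zero by (7). □

### A.4 Proof of Theorem 1

Take any sequence of rates, initial states and horizons with $\Lambda\to0$ and $T\alpha_{\min}/\log(1/\alpha_{\min})\to\infty$. It suffices to show that the left sides of (3) and (4) have upper limits at most zero along this sequence.

Fix a player $a$ with at least two strategies. Put $\alpha=\alpha_a$ and $L=\log(2/\alpha)$. Then $L\to\infty$ and $\alpha T/L\to\infty$. Divide time into windows, ignoring a final incomplete one. Note that $\alpha H\le M\le2\alpha H$.

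Each $\log p_a(i)$ lies in $[-L,0]$. Summing Lemma 3 over the windows therefore bounds the left side of (4) by $2\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, (4) follows.

For (3), we show by induction on $k$ that the expected frequency of play outside $MU^k$ tends to zero. This is trivial for $k=0$. Assume it for $k$, and let $j\in MU_a^k\setminus MU_a^{k+1}$. Choose $\mu$ that beats $j$ by at least $\gamma\in(0,1]$ against $MU^k_{-a}$. Take $M$ from Lemma 3 with $\varepsilon=\gamma/8$. Put $\eta=\gamma/4$ and

$$V=(1+\eta)\log p_a(j)-\sum_i\mu(i)\log p_a(i)+\eta L/2 .$$

Then $V\le2L$, and

$$V>0\ \Rightarrow\ p_a(j)\ge\tfrac\alpha2\,e^{\eta L/4},\qquad\quad V\le\eta L/4\ \Rightarrow\ p_a(j)\le e^{-\eta L/8}. \tag{11}$$

Consider one window, conditional on its initial state. Let $I$ count its rounds with play outside $MU^k$. If $V_0>0$, then by (6) and (11) the floor does not act on $j$ during the window. So (2) and $\log(1+y)\le y$ give

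$$E\log\frac{p_a^H(j)}{p_a^0(j)}\le\alpha E\sum_{t<H}g_j^t .$$

Moreover,

$$(1+\eta)g_j^t-\sum_i\mu(i)g_i^t\le\eta-\gamma+2\cdot\mathbf 1[s^t\notin MU^k].$$

Combining these with Lemma 3,

$$E[V_H-V_0]\le-\gamma\alpha H/2+2\alpha EI\qquad\text{if }V_0>0 .$$

From any state, (6) bounds $E(V_H-V_0)^2$ by a constant $C_M$, since each log-ratio involved is bounded below and has a bounded exponential moment. Put $\Phi=(V^+)^2/L\in[0,4L]$. Then

$$\Phi_H-\Phi_0\le\frac{2V_0^+}{L}(V_H-V_0)+\frac{(V_H-V_0)^2}{L},$$

so from every state

$$E[\Phi_H-\Phi_0]\le-\gamma\alpha H\,\frac{V_0^+}{L}+8\alpha EI+\frac{C_M}L .$$

Sum over the windows and divide by $\alpha T$. By the induction hypothesis, the average of $EV_0^+/L$ over the windows tends to zero. Hence all but a vanishing expected fraction of the windows start with $V_0\le\eta L/4$. In each round of such a window, $j$ is played with probability at most $e^{M-\eta L/8}$, by (6) and (11). This completes the induction. The elimination ends after finitely many steps, so (3) follows.

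For the almost sure statement, integrate (3) and (4) against an invariant measure and apply the Fact. □

### A.5 Proof of Theorem 2

Let $X=\alpha u$, $Y=\alpha v$ and $Z$ be the probabilities of $G$, $B$ and $D$. Thus $u,v\ge1/2$. Let $x$ be the probability of *up*, let $\sigma$ be the probability of *on*, and put

$$q=(2x-1)/\beta .$$

Let $\pi$ be any invariant measure. By the Fact, it is enough to make $\langle1-Y\rangle$ small, uniformly in $\pi$.

We first fix $K$ large, then take $r$ small depending on $K$, and finally let $\beta\to0$. The constants in $C$ and $O(\cdot)$ are absolute, and those in $O_K(\cdot)$ may depend on $K$. The term $o(1)$ refers to $\beta\to0$ with $K$ and $r$ fixed, and is uniform in $\pi$.

For a bounded function $f$ of the state, let $\Delta f$ be its increment in one round, and put $\mathcal Lf=E[\Delta f]/\alpha$. Invariance gives $\langle\mathcal Lf\rangle=0$, which we use repeatedly.

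*The clock.* The probability of *tick* never increases, and it has a positive chance of decreasing unless it is at the floor. So it equals $\alpha/2$ almost surely under $\pi$. We consider only such states.

*The counter.* It has two possible moves, each of which may be shortened by the floor:

$$\begin{aligned}\Delta q&=(1-x)/K&&\text{with probability }\alpha ux(1-\sigma),\\ \Delta q&=-2x&&\text{with probability }\alpha Z\sigma(1-x)/2 .\end{aligned}\tag{12}$$

*The learner.* Its rewards are at most $2r$, and its expected reward $\bar r$ satisfies $\bar r\le r+rZ$. By (2), for $f=\log u$ and for $f=\log Z$,

$$|\Delta f|\le4r,\qquad E|\Delta f|\le Cr\alpha,\qquad E(\Delta f)^2\le Cr^2\alpha . \tag{13}$$

Expanding the logarithm in (2) gives

$$\mathcal L\log u=r-\bar r+\omega_G+O(r^2),\qquad \mathcal L\log Z=2r\sigma-\bar r+\omega_D+O(r^2). \tag{14}$$

The terms $\omega_G,\omega_D\in[0,2r]$ come from the floor. Each vanishes unless the corresponding probability is at most $\alpha(1/2+\alpha)$.

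The proof consists of five claims. The first says that the switch follows the sign of $q$. Put

$$\mathrm{err}=(1-\sigma)\mathbf 1[q\ge1]+\sigma\mathbf 1[q\le-1].$$

Call a function $w\ge0$ of the state *slow* if it is bounded for each $\beta$ and satisfies $E(\Delta w)^+\le C\alpha w$ at every state.

**Claim 1** *If $w$ is slow, then $\langle w\,\mathrm{err}\rangle=o(1)\langle w\rangle$.*

Proof: Let $H=\lceil\lambda^2/\nu^2\rceil$, so that $H\alpha\to0$ by (5). For the stationary chain,

$$\langle w\,\mathrm{err}\rangle\le\frac1H\sum_{t<H}E[w_0\,\mathrm{err}_t]+CH\alpha\langle w\rangle .$$

So it suffices to show that $E\sum_{t<H}\mathrm{err}_t=o(H)$, uniformly in the initial state.

With probability $1-o(1)$ there is no tick in these rounds. In that case $q$ is nondecreasing, so it has at most one run in $\{q\le-1\}$ and one in $\{q\ge1\}$. We bound the expected error during the first run in $\{q\ge1\}$, with all processes stopped at the end of that run. The other run is treated in the same way, with *on* and *off* exchanged.

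During the run, $2x-1\ge\beta$. Apart from the floor, $\sigma$ rises by $\nu(1-\sigma)$ with probability $\sigma x$, and falls by $\nu\sigma$ with probability $(1-\sigma)(1-x)$.

Fix $\delta\in(0,1/2)$. The function $\chi(\sigma)=\sigma\log(2\sigma/\nu)$ is increasing, takes values in $[0,2\lambda]$, and has $\chi''=1/\sigma$. While $\sigma\le1-\delta$, we have $E\Delta\sigma\ge0$. An upward move then has probability at least $\sigma/2$, has size at least $\nu\delta$, and at most triples $\sigma$. Therefore $E\Delta\chi\ge\nu^2\delta^2/12$. The expected time spent before $\sigma$ first exceeds $1-\delta$ is thus at most $24\lambda/(\nu\delta)^2=o(H)$.

From then on, consider $y=1-\sigma$. Without the floor,

$$E\Delta y\le-\nu\beta y(1-y),\qquad E(\Delta y)^2\le\nu^2y(1-y).$$

Since $\lambda\nu=\beta$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $E\Delta e^{\lambda y}\le0$. The floor adds at most $\lambda\nu^2$ to this. So at each of the next $H$ times, the probability that the run continues and $y\ge2\delta$ is at most

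$$(e^{\lambda\delta}+H\lambda\nu^2)e^{-2\lambda\delta}=o(1).$$

The expected error is thus at most $2\delta H+o(H)$, and $\delta$ is arbitrary. ◇

**Claim 2** *The function $w=(u+1/(4u))/Z$ is slow, and $\langle w\rangle\le CK$. In particular, $\langle u\rangle\le CK$ and $\langle1/Z\rangle\le CK$.*

Proof: Let $h=e^{-\min\{q,2\}}$. When $q<1$, an upward move raises $q$ by between $1/(3K)$ and $1$. Also $e^{4x}-1\le60x$. Hence (12) gives, for both $f=e^{-2q}$ and $f=h$,

$$\mathcal Lf\le xf\left(-\frac{u(1-\sigma)}{6K}\mathbf 1[q<1]+30Z\sigma\right). \tag{15}$$

*Step 1.* The function $w_1=xe^{-2q}$ is decreasing in $x$ for $x\ge\beta/2$. A downward move has probability at most $\alpha$ and multiplies it by at most $e^4$. So $w_1$ is slow.

By (15), $\mathcal Le^{-2q}$ is at most $w_1(-1/(12K)+31\,\mathrm{err})$ on $\{q\le-1\}$. Elsewhere it is at most $30e^2$, and $w_1\le e^2$. Claim 1 therefore gives $\langle w_1\rangle\le CK$. It follows that

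$$\langle xh\sigma\rangle\le e+\langle w_1\,\mathrm{err}\rangle\le3,\qquad\Big\langle\frac{hu}Z\,\mathbf 1[x\le1/4]\Big\rangle=o(1). \tag{16}$$

For the second bound, note that $u/Z\le2/\alpha^2$, while $h\le(2/\beta)e^{-1/(2\beta)}w_1$ on $\{x\le1/4\}$.

*Step 2.* Put

$$A=\Big\langle\frac{hu}{Z}(1-\sigma)\mathbf 1[q<1]\Big\rangle .$$

In one round, $1/Z$ grows by a factor of at most $1+3r\alpha$. Also $h$ grows only on a downward move, and then by a factor of at most $e^2$. So $h/Z$ is slow, and $\mathcal L(h/Z)\le(\mathcal Lh+4rh)/Z$. With (15) and (16), this gives

$$\frac{A-o(1)}{24K}\le90+4r\langle h/Z\rangle .$$

On the other hand,

$$h\le e+2hu(1-\sigma)\mathbf 1[q<1]+h\,\mathrm{err},$$

so Claim 1 gives $\langle h/Z\rangle\le C(\langle1/Z\rangle+A)$. For $rK$ small, we conclude that

$$A\le CK+CrK\langle1/Z\rangle. \tag{17}$$

*Step 3.* We have $\max\{u,1\}/Z\le w\le2u/Z$. As a function of $(\log u,\log Z)$, the gradient of $w$ is $(w-1/(2uZ),\,-w)$, and its first and second derivatives are bounded in absolute value by $w$. So $w$ is slow, by (13). Where $\omega_G\ne0$, the first component of the gradient is at most $2\alpha w$. Taylor's theorem with (13) and (14) now gives

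$$\mathcal Lw\le rw(1-2\sigma)+\frac{\bar r-r}{2uZ}+Cr^2w\le r\big(2w(1-\sigma)-w/2+1\big).$$

Since $h\ge1/e$ on $\{q<1\}$,

$$\langle w\rangle\le4\langle w(1-\sigma)\rangle+2\le8eA+4\langle w\,\mathrm{err}\rangle+2 .$$

Insert (17), and use Claim 1 and $1/Z\le w$. For small $rK$, the multiples of $\langle w\rangle$ on the right can be absorbed on the left. ◇

**Claim 3** $\pi[q\ge4]=o(1)$.

Proof: Let

$$f=\frac1\beta\log^+\frac{1/2-\beta}{1-x},$$

which vanishes for $q\le2$. An upward move raises $f$ by at most $1$, and only if $q\ge1$. From $q\ge4$, a downward move lowers $f$ by

$$\frac1\beta\log\Big(1+\frac{\beta x}{1-x}\Big)\ge\frac{x}{3(1-x)},$$

where we used $1-x\ge\beta/2$. By (12),

$$\mathcal Lf\le u\,\mathrm{err}-\tfrac1{12}Z\sigma\mathbf 1[q\ge4].$$

Claims 1 and 2 give $\langle u\,\mathrm{err}\rangle=o(1)$ and $\langle\mathrm{err}\rangle=o(1)$. Hence $\langle Z\mathbf 1[q\ge4]\rangle=o(1)$. The claim follows from the Cauchy–Schwarz inequality and $\langle1/Z\rangle\le CK$. ◇

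Let $\mathcal B$ be the event $\{KZ\ge3u\}$, on which the decoy is too large relative to $G$.

**Claim 4** $\pi[\mathcal B]=O_K(r^2)+o(1)$.

Proof: We use a perturbed test function in the sense of Kushner [8]. Put $W=KZ$ and $\ell=\log(W/u)$, and let $\bar q$ be $q$ truncated to $[-3,4]$.

Upward moves contribute at most $u(1-\sigma)/(4K)$ to $\mathcal L\bar q$. For $-1<q<4$, downward moves contribute $-x(1-x)Z\sigma\le-Z\sigma/4+4\beta^2$. For all other $q$ their contribution is nonpositive, and $\sigma\le\mathrm{err}+\mathbf 1[q\ge4]$. By Claims 1 and 3,

$$\mathcal L\bar q\le\frac{u-(u+W)\sigma}{4K}+\mathcal E,\qquad\text{where }\mathcal E\ge0\text{ and }\langle\mathcal E\rangle=o(1). \tag{18}$$

For $\ell_0\in\{0,1/2\}$, choose a smooth convex $g$ with $g'=0$ on $(-\infty,\ell_0+1/4]$ and $g'=1$ on $[\ell_0+1/2,\infty)$. Put $b=g'(\ell)/(u+W)\in[0,2]$.

If $\ell<\ell_0$, neither $g(\ell)$ nor $b\bar q$ changes in one round, by (13). If $\ell\ge\ell_0$, then $Z\ge1/(2K)$, so $\omega_D=0$. Also $b$ has bounded gradient in $(\log u,\log Z)$. Thus (13) and (14) give

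$$\mathcal Lg(\ell)\le rg'(\ell)(2\sigma-1)+Cr^2,\qquad\mathcal L(b\bar q)\le b\,\mathcal L\bar q+Cr .$$

When we combine these with (18), the terms in $\sigma$ cancel:

$$\mathcal L\big(g(\ell)+8rKb\bar q\big)\le-rg'(\ell)\tanh(\ell/2)+CKr^2\mathbf 1[\ell\ge\ell_0]+16rK\mathcal E .$$

Therefore

$$\pi[\ell\ge\ell_0+1/2]\le CKr\,\pi[\ell\ge\ell_0]+o(1).$$

Apply this for both values of $\ell_0$, and note that $\ell\ge1$ on $\mathcal B$. ◇

We can now compare $G$ with $B$. Put

$$F=\frac{u}{X+Y}=\frac u{1-Z},\qquad\kappa=\frac{v}{u(u+v)}\le\frac1u\le2 .$$

Thus $\alpha F$ is the share of $G$ in the pair $\{G,B\}$.

**Claim 5** *Let $100\le F_0\le K/6$. Uniformly in $F_1\ge F_0$,*

$$\langle\kappa\,\mathbf 1[F\ge F_1]\rangle\le\frac{C}{F_1\log F_0}+O_K(r)+o(1).$$

Proof: Let $z=\log F$. Choose a smooth nondecreasing $\zeta(z)$ that equals $0$ for $z\le\log4$ and $1$ for $z\ge\log F_0$, with $\zeta'\le C/\log F_0$ and $|\zeta''|\le C$. Put $\phi(z)=e^z/(e^z+F_1)$, and choose $\psi$ with $\psi'=\zeta\phi$. Then $\psi$ is nondecreasing, and its first three derivatives are bounded by an absolute constant.

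First ignore the floor. Put

$$r_1=\frac r{1-\alpha r},\qquad r_2=\frac{r-r^3}{1-\alpha(r-r^3)}.$$

A play of $D$ leaves $F$ unchanged. For plays of $G$ and $B$, the relative increment $\delta=\Delta F/F$ is respectively

$$\frac{r_1v}{u(u+v+r_1)}\ \text{ with probability }\alpha u,\qquad-\frac{r_2}{u+v+r_2}\ \text{ with probability }\alpha v .$$

Since $u+v\ge1$ and $0\le r_1-r_2\le2r^3$,

$$|\delta|\le3r,\qquad E\delta=O(\alpha r^3),\qquad E\delta^2=\alpha r^2\kappa+O(\alpha r^3).$$

By Taylor's theorem, the update without the floor contributes

$$\tfrac12r^2\kappa(\psi''-\psi')+O(r^3)$$

to $\mathcal L\psi(z)$.

The corrections made by the floor can increase $\psi$ only by lowering $Y$ or by raising $X$. They lower $Y$ only when $B$ is played, and then they change $\log Y$ by $O(\alpha^2/Y)$. This contributes $O(\alpha)$ to $\mathcal L\psi$.

They raise $X$ only when $u\le1$, and then they change $\log X$ by $O(r\alpha)$. This has no effect if $F<2$, because $\psi$ is constant for $F\le4$. If $u\le1$ and $F\ge2$, then $Z\ge1/2$, so the state is in $\mathcal B$. This correction therefore contributes at most $Cr\mathbf 1_{\mathcal B}$.

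Using $\langle\mathcal L\psi\rangle=0$ and Claim 4,

$$\langle\kappa(\psi'-\psi'')\rangle\le Cr+\frac Cr\,\pi[\mathcal B]+o(1)=O_K(r)+o(1). \tag{19}$$

Since $\phi'=\phi(1-\phi)$,

$$\psi'-\psi''=\zeta\phi^2-\zeta'\phi\ge\frac14\mathbf 1[F\ge F_1]-\frac{C}{\log F_0}\,\frac F{F_1}\,\mathbf 1[F\le F_0].$$

Suppose that $F\le F_0$. Outside $\mathcal B$ we have $Z<3u/K\le3F/K\le1/2$, so $\kappa F\le1/(1-Z)\le2$. On $\mathcal B$ we use $\kappa F/F_1\le2$ and Claim 4. Substituting in (19) proves the claim. ◇

To finish, fix $\delta\in(0,1/6)$, take $K\ge100/\delta$, and put $F_0=\delta K$. Consider four events.

1. The event $u>K/\delta$ has probability at most $C\delta$, by Claim 2.

2. The event $\mathcal B$ has probability $O_K(r^2)+o(1)$, by Claim 4.

3. On the event $\{u\le K/\delta,\ v<u\}$, we have $F\ge1/(2\alpha)$ and $\kappa\ge\delta^2/(4K^2)$. By Claim 5 with $F_1=1/(2\alpha)$, its probability is $O_K(r)+o(1)$.

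4. On the event $\{u\le K/\delta,\ v\ge u,\ F\ge\delta K\}$, we have $\kappa\ge\delta/(2K)$. By Claim 5 with $F_1=\delta K$, its probability is at most $C/(\delta^2\log(\delta K))+O_K(r)+o(1)$.

Outside these events, $u\le F<\delta K$ and $Z<3u/K<3\delta$. So there $1-Y=X+Z\le\alpha K+3\delta$. Altogether,

$$\langle1-Y\rangle\le C\delta+\frac{C}{\delta^2\log(\delta K)}+O_K(r)+o(1).$$

Choose $\delta$ small, then $K$ large, and then $r$ small. For all sufficiently small $\beta$, the right side is at most $\varepsilon$ for every invariant measure. The Fact completes the proof. □
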